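# Advance versus Spot Selling in Congested Queues: the Effect of Valuation Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhan showed that advance selling weakly dominates spot selling under valuation uncertainty in an unobservable M/M/1 queue with uniform waiting costs. In their model all customers share one valuation. We show that if valuations are instead independent across customers, and capacity is scarce enough that the most impatient customers never gain from joining, then spot selling weakly dominates for every distribution of positive, bounded valuations. In a large market, very little independence is needed. Fix the capacity and a nondegenerate valuation distribution, and let a fraction $\varepsilon$ of customers draw their own valuations. As the arrival rate $\lambda$ grows, the ranking switches at $\varepsilon=(\kappa^*+o(1))/\lambda$ for an explicit constant $\kappa^*$. We also bound the revenue ratios under fixed capacity and the scarcity condition. Let $L$ be $\lambda$ times the largest valuation. The largest possible advantage of advance selling is a factor $(1+o(1))\ln L$, attained with a common valuation. With independent valuations, the largest possible advantage of spot selling is a factor $(2/\sqrt{27}+o(1))\sqrt L$.

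## 1 Introduction

A congested facility, such as a theme park or a museum, can sell its tickets weeks ahead or at the gate. An early buyer does not yet know how much the visit will be worth or how crowded it will be. Liu and Zhan [7] compare the two formats in an unobservable queue and obtain a simple rule. Uncertain valuations favor advance selling, and uncertain capacity favors spot selling. When both are uncertain, their numerical results suggest that the relative dispersion decides.

Valuations can be uncertain in two ways. With a *common valuation*, one event such as the weather determines what the visit is worth to everybody. This is the case studied in [7]. With *independent valuations*, each customer's value depends on her own health, schedule or mood. A single customer faces the same valuation risk in both cases. The queue behaves differently, because independent shocks average out over customers.

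We ask how far the dominance of advance selling extends beyond a common valuation, and how large either format's advantage can be. We keep the queue, the uniform waiting costs and the two single-price formats of [7], and take valuations to be positive and bounded. Findings (i) and (iii) below use a *scarcity condition*: at no spot price do the most impatient customers gain from joining. The condition always holds in the model of [7]. It still holds in all of their numerical instances when valuations are made independent.

(i) With independent valuations, spot selling weakly dominates advance selling for every valuation distribution that satisfies the scarcity condition. It dominates strictly if capacity is also uncertain, independently of valuations (Propositions 1 and 2).

(ii) For fixed capacity, a fixed nondegenerate valuation distribution and a large arrival rate $\lambda$, the ranking switches when the fraction of customers with independent valuations crosses $(\kappa^*+o(1))/\lambda$. We give a formula for $\kappa^*$ (Proposition 3).

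(iii) Fix the capacity, and let valuations be at most $L/\lambda$ and independent given a publicly revealed state. Then advance selling earns at most $2+\ln(1+L)$ times the spot revenue, and this is asymptotically tight in the model of [7]. Spot selling can earn order $\sqrt L$ times the advance revenue, and no more. For independent valuations the exact leading constant is $2/\sqrt{27}$ (Propositions 4 and 5).

These findings do not contradict the theorems of [7]. They show that the seller must know how valuation uncertainty is shared among customers before applying those theorems. We also show that the scarcity condition cannot be dropped from (i).

### Related Literature

Pricing in unobservable queues goes back to Edelson and Hildebrand [3]; see Hassin and Haviv [5] for a survey. The closest queueing work besides [7] is that of Cachon and Feldman [2], who compare subscriptions with per-use fees. They identify the trade-off that also operates here: prepayment extracts surplus well but regulates congestion poorly. Customers in their base model share one waiting cost, either format can win, and the advantage of per-use fees is generally modest. Afèche et al. [1] design price and priority menus for customers who differ in demand rates and valuations but not in waiting costs.

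Xie and Shugan [9] explain advance selling by buyers' uncertainty about their valuations, and study how capacity limits affect it. Yu, Kapuscinski and Ahn [10] let valuations range from independent to perfectly correlated in a two-period model without waiting, and show that the optimal policy depends strongly on this feature. The idea that valuation dependence matters for advance selling is theirs. Selling in advance fixes the quantity sold, so the comparison is also related to the choice between setting a price and setting a quantity [6, 8].

Relative to these papers, we obtain a dominance result opposite to that of [7] with no shape restriction on valuations, the location of the switch between the two results, and tight worst-case ratios. Proposition 4 uses two standard devices, the equal-revenue distribution (see, e.g., [4]) and logarithmic averaging over prices. Proposition 6 adapts the tangent-line argument of [7, Proposition 3].

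## 2 Model and Analysis

Potential customers form a Poisson stream of rate $\lambda$ at an unobservable M/M/1 queue with service rate $\mu\le\lambda$. The rate $\mu$ is fixed unless we say otherwise. Each customer knows her waiting cost $c\sim U[0,1]$, which is independent of everything else. If customers join at rate $q<\mu$, the expected sojourn time is $W=1/(\mu-q)$, and joining is worth $v-cW$ to a customer with valuation $v$.

We will use the elementary identity
$$\max_{0\le y\le z}\frac{y(z-y)}{b+y}=\big(\sqrt{b+z}-\sqrt b\big)^2\qquad(b,z>0),\tag{1}$$
whose unique maximizer is $y=\sqrt{b(b+z)}-b$. If everybody has the same known valuation $v$, a price $p\le v$ earns $\lambda\mu p(v-p)/(1+\lambda(v-p))$. By (1), the optimal price and revenue are, as in [7],
$$p^*(v)=v-\frac{\sqrt{1+\lambda v}-1}{\lambda},\qquad R^*(v)=\frac{\mu}{\lambda}\big(\sqrt{1+\lambda v}-1\big)^2 .$$

We now add uncertainty. A state $\omega$ is drawn. Given $\omega$, valuations are independent with distribution $F_\omega$, and the queue is in steady state. Valuations are positive and bounded. Let $F$ be the marginal distribution of one valuation, $\bar v$ its mean and $v_h$ the top of its support. Valuations are *common* if each $F_\omega$ is a point mass, and *independent* if each $F_\omega$ equals $F$. For $t\ge0$ define
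$$\Pi(t)=E(v-t)^+=\int_t^\infty P(v>x)\,dx,\qquad M(t)=E\min\{v,t\}=\bar v-\Pi(t).$$
The function $\Pi$ is convex and nonincreasing. The function $M$ is concave with $0\le M(t)\le t$. A subscript $\omega$ means that a quantity is computed under $F_\omega$.

In both formats the seller chooses one price before the state is drawn.

- **Spot Selling:** A customer sees $\omega$ and her own valuation, and buys at price $p$ if $v-p\ge cW$. The joining rate in state $\omega$ solves
$$q=\lambda E_\omega\min\{1,(\mu-q)(v-p)^+\},\tag{2}$$
and the revenue is $R_s(p)=p\,E[q_\omega]$.

- **Advance Selling:** A customer decides whether to buy knowing only $c$. She later sees $\omega$ and $v$, and uses the ticket if $v\ge cW$. The ticket is worth $E[\Pi_\omega(cW_\omega)]$, which decreases in $c$, so the buyers are the types below a cutoff $T\in[0,1]$. The joining rate in state $\omega$ solves
$$q=\lambda E_\omega\min\{T,(\mu-q)v\}.\tag{3}$$
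The price is the marginal buyer's value, so the revenue is $R_a(T)=\lambda T\,E[\Pi_\omega(TW_\omega)]$.

The right sides of (2) and (3) are continuous, nonincreasing in $q$, and zero at $q=\mu$. Each equation therefore has a unique solution in $[0,\mu)$, which is continuous in $p$ or $T$. Let $R_s^*$ and $R_a^*$ be the maximal revenues. With common valuations this is the model of [7].

Put $u_0=\bar v-p^*(\bar v)$ and $T_0=\mu u_0/(1+\lambda u_0)<1$. At cutoff $T_0$ we have $q_\omega\le\lambda T_0$, and hence $T_0W_\omega\le u_0$. The advance price is then at least $\bar v-u_0$. So, whatever the dependence,
$$R_a^*\ge R^*(\bar v).\tag{4}$$

A valuation distribution satisfies the *scarcity condition* if
$$\mu(v_h-p)\le 1+\lambda\Pi(p)\qquad\text{for all }p\in[0,v_h].\tag{SC}$$
As the proof of Lemma 1 shows, this says that the truncation at $1$ in (2) is never active.

**Remark:** Each of the following implies (SC).

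(a) $\mu(v_h-\bar v)\le1$. Indeed, $\mu(\bar v-p)\le\lambda\Pi(p)$. In particular, every point mass satisfies (SC).

(b) $\lambda P(v=v_h)\ge\mu$. Indeed, $\Pi(p)\ge P(v=v_h)(v_h-p)$.

(c) $v_h>1/\mu$ and $\lambda\Pi(v_h-1/\mu)\ge1$. Only $p<v_h-1/\mu$ needs checking, and there convexity gives $\Pi(p)\ge\mu(v_h-p)\Pi(v_h-1/\mu)$.

By (a) and (c), any given $F$ and $\mu$ satisfy (SC) once $\lambda$ is large enough.

### 2.1 Independent Valuations

Here there is a single state. Define
$$S(p)=\frac{\lambda\mu\,p\,\Pi(p)}{1+\lambda\Pi(p)},\qquad A(u)=\frac{\lambda\mu\,u\,\Pi(u)}{1+\lambda M(u)} .$$

**Spot Selling.** The function $S$ is the spot revenue when the truncation in (2) is ignored.

**Lemma 1.** *With independent valuations, $R_s(p)\le S(p)$. Under (SC), $R_s(p)=S(p)$ for all $p\ge 0$.*

**Proof:** Equation (2) gives $q\le\lambda(\mu-q)\Pi(p)$, that is, $q\le\hat q:=\lambda\mu\Pi(p)/(1+\lambda\Pi(p))$. Since $\mu-\hat q=\mu/(1+\lambda\Pi(p))$, condition (SC) says that $(\mu-\hat q)(v_h-p)\le1$. In that case $\hat q$ solves (2). $\square$

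**Advance Selling.** We describe an outcome by $u=TW$, the delay cost of the marginal buyer.

**Lemma 2.** *With independent valuations, every cutoff $T$ satisfies*
$$T=\frac{\mu u}{1+\lambda M(u)},\qquad R_a(T)=A(u).\tag{5}$$
*Under (SC), every $u\in[0,v_h]$ arises from a cutoff $T\le 1$, so $R_a^*=\max_u A(u)$.*

**Proof:** Multiplying (3) by $W$ gives $qW=\lambda M(u)$. Hence $\mu W=1+qW=1+\lambda M(u)$, and (5) follows. Conversely, given $u\le v_h$, define $T$ by (5). Then $q=\lambda\mu M(u)/(1+\lambda M(u))$ solves (3) and gives $TW=u$. Since $P(v>x)$ is nonincreasing, $\Pi(v_h-u)\le M(u)$. Thus (SC) at $p=v_h-u$ gives $T\le1$. $\square$

**Revenue Comparison.** The functions $S$ and $A$ have the same numerator. In each, the denominator is $\mu W$. The next lemma matches any advance outcome with a spot price that earns at least as much and causes no more delay.

**Lemma 3.** *For every $u\in(0,v_h)$ there is a price $p<v_h$ such that*
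$$p\ge\max\{u,\Pi(u)\},\qquad \Pi(p)\le M(u),\qquad S(p)\ge A(u).$$

**Proof:** We consider two cases.

**Case 1:** $\Pi(u)\le M(u)$. Take $p=u$. Then $p\ge M(u)\ge\Pi(u)$, and comparing denominators gives $S(u)\ge A(u)$.

**Case 2:** $\Pi(u)>M(u)$. Since $M(u)>0=\Pi(v_h)$, there is $p\in(u,v_h)$ with $\Pi(p)=M(u)$. Because $\Pi+M=\bar v$, we also have $M(p)=\Pi(u)$, so $p\ge\Pi(u)$. The denominators of $S(p)$ and $A(u)$ agree, and
$$\frac{S(p)}{A(u)}=\frac{p\,\Pi(p)}{u\,\Pi(u)}=\frac{M(u)/u}{M(p)/p}\ge1,\tag{6}$$
since $M$ is concave and $M(0)=0$. $\square$

**Proposition 1.** *Suppose valuations are independent and (SC) holds. Then*
$$R_s^*\ge R_a^*\ge R^*(\bar v).$$
*If $R_s^*=R_a^*$, then both equal $R^*(\bar v)$ and $T_0$ is the only optimal cutoff. In particular, $R_s^*>R_a^*$ whenever $P(v<p^*(\bar v))>0$.*

**Proof:** The inequalities follow from Lemmas 1–3 and (4). Suppose $R_s^*=R_a^*=A(u)$, where necessarily $0<u<v_h$.

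If $\Pi(u)<M(u)$, then $S(u)>A(u)$, which is impossible.

Suppose $\Pi(u)=M(u)=x$. Then $u$ maximizes both $S$ and $A$. Let $\beta=P(v>u)$ and $\beta'=P(v\ge u)$, so that $0<\beta\le\beta'$. The right derivative of $\ln S$ and the left derivative of $\ln A$ at $u$ must satisfy
$$\frac1u-\frac{\beta}{x}+\frac{\lambda\beta}{1+\lambda x}\le0,\qquad \frac1u-\frac{\beta'}{x}-\frac{\lambda\beta'}{1+\lambda x}\ge0 .$$
These give $\beta'/x<1/u<\beta/x$, a contradiction.

So Case 2 of Lemma 3 applies, with equality in (6). The ratio $M(t)/t$ is the average of the nonincreasing function $P(v>\cdot)$ over $[0,t]$. Hence this function is constant on $(0,p)$, and the constant is $1$ because $v>0$. Therefore $\Pi(p)=\bar v-p$, and $S(p)$ is the revenue at price $p$ with the known valuation $\bar v$. Since $S(p)=R_s^*\ge R^*(\bar v)$, we get $R_s^*=R^*(\bar v)$ and $p=p^*(\bar v)$. Also $u=M(u)=\Pi(p)=u_0$, so the cutoff is $T_0$.

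Finally, if $P(v<p^*(\bar v))>0$, then $\Pi(p^*(\bar v))>\bar v-p^*(\bar v)$. This gives $R_s^*>R^*(\bar v)$ and rules out a tie. $\square$

**Remark:** Suppose $v=v_h$ with probability $\alpha$ and $v=v_l<v_h$ otherwise. Then $\Pi(t)=\max\{(\bar v-t)^+,\alpha(v_h-t)^+\}$. For fixed $\bar v$ and $t$, both $S(t)$ and $A(t)$ increase with $\Pi(t)$. We may therefore maximize the two branches separately, and (1) gives
$$\max S=\max\Big\{R^*(\bar v),\ \frac{R^*(\alpha v_h)}{\alpha}\Big\},\tag{7}$$
$$\max A=\max\Big\{R^*(\bar v),\ \frac{\mu}{\lambda\alpha}\Big(\sqrt{1+\lambda\bar v}-\sqrt{1+\lambda(1-\alpha)v_l}\Big)^2\Big\}.\tag{8}$$
For example, let $\lambda=2$ and $\mu=1$, and let $v$ be $1$ or $3$ with equal probability. Condition (b) holds. The first row below follows from [7, Section 2.1], and the second from (7) and (8).

| Valuations | $R_s^*$ | $R_a^*$ |
|---|---|---|
| Common | $2-\sqrt7/2\approx0.677$ | $3-\sqrt5\approx0.764$ |
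| Independent | $1$ | $3-\sqrt5\approx0.764$ |

### 2.2 Independent Valuations and Uncertain Capacity

Now let $\mu$ be random on $[\mu_l,\mu_h]\subset(0,\lambda]$ and independent of valuations. As in [7], it is revealed after advance purchases and before spot purchases, and revenues are averaged over it.

**Proposition 2.** *Suppose valuations are independent, (SC) holds at $\mu_h$, and $\mu$ is not almost surely constant. Then $R_s^*>R_a^*$.*

**Proof:** Condition (SC) holds at every $\mu\le\mu_h$. Let $R_s^*[\mu]$ and $R_a^*[\mu]$ be the optimal revenues when capacity is known to be $\mu$. By Lemma 1, spot revenue is proportional to $\mu$, so one price is optimal for all capacities. Hence
$$R_s^*=E\,R_s^*[\mu]\ \ge\ E\,R_a^*[\mu]\ \ge\ R_a^*,\tag{9}$$
where the first inequality is Proposition 1. Suppose equality holds throughout. Then for almost every $\mu$ the two formats tie, and the seller's single cutoff $T$ is optimal for that $\mu$. Proposition 1 gives $T=\mu u_0/(1+\lambda u_0)$ almost surely. Since $u_0$ does not depend on $\mu$, capacity is constant, a contradiction. $\square$

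**Remark:** Table 1 of [7] has 25 instances with both kinds of uncertainty, and 13 of them favor advance selling. All 25 satisfy $\mu_h(v_h-\bar v)\le1.45\times0.45<1$, so (a) applies. If valuations are made independent, spot selling wins strictly in every instance.

### 2.3 When Both Kinds of Valuation Are Present

Let the state be a common value $V\sim F$. Each customer, independently, has valuation $V$ with probability $1-\varepsilon$ and a fresh draw from $F$ with probability $\varepsilon$. The marginal distribution is $F$ for every $\varepsilon$, and two customers' valuations have correlation $(1-\varepsilon)^2$. Capacity is fixed again, and we do not assume (SC).

Assume $F$ is nondegenerate, and write $\bar F=1-F$. For $\bar v<p<v_h$ define
$$\rho(p)=\frac{\bar v-p\bar F(p)}{pF(p)}\in(0,1),\qquad k(p)=\frac{\mu\rho(p)}{E\min\{1,\mu(1-\rho(p))(v-p)^+\}},$$
and let $\kappa^*=\inf_{\bar v<p<v_h}k(p)$. If $\mu(v_h-\bar v)\le1$, the truncation is inactive and
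$$\kappa^*=\inf_{\bar v<p<v_h}\frac{\bar v-p\bar F(p)}{(p-\bar v)\,\Pi(p)} .\tag{10}$$

**Proposition 3.** *Fix $\mu$ and a nondegenerate $F$ on $(0,v_h]$. Then $0<\kappa^*<\infty$. For every $\delta\in(0,1)$ and all sufficiently large $\lambda$:*

1. *$R_a^*>R_s^*$ for all $\varepsilon\in[0,(1-\delta)\kappa^*/\lambda]$;*
2. *$R_s^*>R_a^*$ for all $\varepsilon\in[(1+\delta)\kappa^*/\lambda,\,1]$.*

**Proof:** *Advance revenue.* By (4), $R_a^*\ge R^*(\bar v)$, which tends to $\mu\bar v$ as $\lambda\to\infty$.

For an upper bound, apply (5) in each state. For $u>0$, the state's revenue is at most
$$\mu\,\frac{u\,\Pi_\omega(u)}{M_\omega(u)}\le\mu\,\frac{E_\omega[v\min\{u,v\}]}{E_\omega\min\{u,v\}}\le\mu\,\frac{E_\omega v^2}{E_\omega v}.$$
The first inequality uses $u(v-u)^+\le v\min\{u,v\}$. The second holds because the increasing function $v$ and the nonincreasing function $\min\{1,u/v\}$ have nonpositive covariance under the probability measure $v\,dF_\omega(v)/E_\omega v$. Thus
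$$R_a^*\le\mu B(\varepsilon),\qquad B(\varepsilon):=E\left[\frac{(1-\varepsilon)V^2+\varepsilon Ev^2}{(1-\varepsilon)V+\varepsilon\bar v}\right].\tag{11}$$
By dominated convergence, $B$ is continuous on $[0,1]$. We have $B(0)=\bar v$. Since $Ev^2<v_h\bar v$, we also have $B(\varepsilon)<v_h$ for all $\varepsilon$.

*Spot revenue.* Let $d_\kappa(p)\in[0,\mu)$ solve $q=\kappa E\min\{1,(\mu-q)(v-p)^+\}$. It is nondecreasing in $\kappa$, nonincreasing in $p$, and at most $\kappa$. For $p<v_h$ it tends to $\mu$ as $\kappa\to\infty$. Define
$$\phi_\kappa(p)=p\big[\mu\bar F(p)+F(p)\,d_\kappa(p)\big],\qquad \Phi(\kappa)=\sup_{0\le p<v_h}\phi_\kappa(p).$$
Then $\Phi$ is nondecreasing and tends to $\mu v_h$ as $\kappa\to\infty$.

In a state $V\le p$, only customers with fresh draws buy, and the joining rate is $d_{\varepsilon\lambda}(p)$. In the other states it is below $\mu$. Therefore
$$R_s^*\le\Phi(\varepsilon\lambda).\tag{12}$$
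Now fix $p<v_h$ and a state $V>p$. For any fixed $q<\mu$, the right side of (2) tends to infinity with $\lambda$, uniformly in $\varepsilon$. So the joining rate in this state tends to $\mu$. By dominated convergence, along any sequence with $\lambda\to\infty$ and $\varepsilon\lambda\ge\kappa$,
$$\liminf R_s^*\ge\Phi(\kappa).\tag{13}$$

*The crossing point.* A price $p\le\bar v$ has $\phi_\kappa(p)\le\mu\bar v$. For $\bar v<p<v_h$,
$$\phi_\kappa(p)>\mu\bar v\iff d_\kappa(p)>\mu\rho(p)\iff\kappa>k(p).$$
Hence $\Phi(\kappa)>\mu\bar v$ if and only if $\kappa>\kappa^*$.

Let $r_F=\max_p pP(v\ge p)$. The maximum exists by upper semicontinuity. Markov's inequality is strict for a positive nonconstant variable, so $r_F<\bar v$. The bound $\Phi(\kappa)\le\mu r_F+\kappa v_h$ now shows that $\kappa^*>0$. Clearly $\kappa^*<\infty$.

We also need $\Phi(\kappa)<\mu\bar v$ for $0<\kappa<\kappa^*$. Put $\gamma=\mu-d_\kappa(0)>0$. Choose $\eta>0$ so small that $\theta=1-\eta\mu/\gamma$ satisfies $\theta\kappa^*\ge(1+\eta)\kappa$. For $q=d_\kappa(p)\le\mu-\gamma$ we have $\mu-(1+\eta)q\ge\theta(\mu-q)$. Consequently
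$$\kappa^*E\min\{1,(\mu-(1+\eta)q)(v-p)^+\}\ge\frac{\theta\kappa^*}{\kappa}\,q\ge(1+\eta)q .$$
This means that $d_{\kappa^*}(p)\ge(1+\eta)d_\kappa(p)$ for every $p$. It follows that
$$(1+\eta)\Phi(\kappa)\le\Phi(\kappa^*)+\eta\mu r_F<(1+\eta)\mu\bar v .$$

*Comparison.* In part 1, (12) gives $R_s^*\le\Phi((1-\delta)\kappa^*)<\mu\bar v$. This bound is below $R^*(\bar v)$ for large $\lambda$, which proves part 1.

Suppose part 2 fails. Then there is a sequence with $\lambda\to\infty$, $\varepsilon\lambda\ge(1+\delta)\kappa^*$ and $R_s^*\le R_a^*$. We may assume $\varepsilon\to\varepsilon_0$, so that $\limsup R_a^*\le\mu B(\varepsilon_0)$ by (11). If $\varepsilon_0=0$, then (13) gives $\liminf R_s^*>\mu\bar v=\mu B(0)$. If $\varepsilon_0>0$, then (13) holds for every $\kappa$ and gives $\liminf R_s^*\ge\mu v_h>\mu B(\varepsilon_0)$. Both cases are contradictions. $\square$

**Remark:** Take $\mu=1$ and let $v$ be $1$ or $3$ with equal probability. Then (10) gives
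$$\kappa^*=\min_{2<p<3}\frac{4-p}{(p-2)(3-p)}=3+2\sqrt2 .$$
What matters is the arrival rate $\varepsilon\lambda$ of customers with their own valuations. When it is large enough, they keep the server busy at a high price even in bad states. In particular, no fixed lower bound below one on the correlation between valuations guarantees that advance selling dominates.

## 3 Worst-Case Revenue Ratios

In this section every $F_\omega$ satisfies (SC), with $v_h$ and $\Pi$ in that condition computed under $F_\omega$. This is automatic with common valuations. Lemmas 1–3 then apply state by state.

We change units by multiplying valuations, prices and delay costs by $\lambda$, and revenues by $\lambda/\mu$. We also write $\tau=\lambda T/\mu$. The hypothesis $\lambda v_h\le L$ now says that valuations are at most $L$. With $Q(x)=x/(1+x)$, the formulas become $R^*(v)=(\sqrt{1+v}-1)^2$ and
$$S_\omega(p)=p\,Q(\Pi_\omega(p)),\qquad A_\omega(u_\omega)=\tau\,\Pi_\omega(u_\omega),\qquad u_\omega=\tau\big(1+M_\omega(u_\omega)\big).\tag{14}$$
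Every $\tau<1$ is feasible, and it gives $u_\omega\le\tau/(1-\tau)$ because $M_\omega(u)\le u$. The propositions are stated in the original units and proved in the new ones.

### 3.1 The Gain from Advance Selling

**Proposition 4.** *If (SC) holds in every state and $\lambda v_h\le L$, then*
$$\frac{R_a^*}{R_s^*}\le1+\frac{L}{1+L}+\ln(1+L).$$
*For every $L\ge e$ there is a common valuation with $\lambda v_h=L$ and $R_a^*/R_s^*\ge\ln L-\ln\ln L-1$.*

**Proof:** Let $D_\omega(t)=Q(\Pi_\omega(t))$. This function is nonincreasing, and $t\,E[D_\omega(t)]\le R_s^*$ for all $t$. Fix a feasible $\tau>0$ and a state with $x=\Pi_\omega(u_\omega)>0$.

Since $\tau\le u_\omega$, we have $Q(x)\le D_\omega(\tau)$. Lemma 3 gives a price $p\in[x,L]$ with $\tau x\le pD_\omega(p)$. Let $g(t)=tQ(t)$. Using $x=Q(x)+xQ(x)$ and $Q(x)\le Q(p)$,
$$\tau x\le\tau D_\omega(\tau)+g(p)D_\omega(p)\le\tau D_\omega(\tau)+\int_0^Lg'(t)D_\omega(t)\,dt .$$
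The resulting bound on $\tau x$ also holds when $x=0$. Taking expectations and using $g'(t)/t=(2+t)/(1+t)^2$, we obtain
$$R_a^*\le R_s^*\left(1+\int_0^L\frac{2+t}{(1+t)^2}\,dt\right).$$
The integral equals $L/(1+L)+\ln(1+L)$.

For the example, let $a=\ln L$, and let the common valuation lie in $[a,L]$ with $P(v\ge t)=a/t$ on that interval. Any spot price $p$ earns at most $pP(v>p)\le a$. The cutoff $\tau=Q(a)$ gives $u_\omega\le a$, so it earns at least $Q(a)E(v-a)=Q(a)\,a\ln(L/a)$. The ratio is therefore at least $Q(a)(a-\ln a)\ge a-\ln a-1$. $\square$

**Remark:** The upper bound also holds when capacity is random and independent of the state and valuations, provided (SC) holds at $\mu_h$ in every state. This is because the equality and the last inequality in (9) remain valid. The bound thus covers the model of [7] with both sources of uncertainty.

### 3.2 The Gain from Spot Selling

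**Proposition 5.** *Suppose capacity is fixed, and let $C=2\sqrt{L/27}$.*

1. *If valuations are independent, (SC) holds and $\lambda v_h\le L$, then $R_s^*/R_a^*\le C+\sqrt C+1$.*
2. *For every $L\ge7$ there is an instance with independent two-point valuations that satisfies (SC) and has $\lambda v_h=L$ and $R_s^*/R_a^*\ge C$.*
3. *For general $F_\omega$, if (SC) holds in every state and $\lambda v_h\le L$, then $R_s^*/R_a^*\le2\sqrt L+2L^{1/4}+1$.*

**Proof:** *Part 1.* Let $p$ be an optimal spot price and $r=R_s^*/R_a^*$. Put
$$\alpha=P(v>p),\quad h=E[v\mid v>p]\le L,\quad z=\alpha h,\quad w=\sqrt{1+z},\quad s=\sqrt{1+\bar v}.$$
Then $\Pi(t)\ge\alpha(h-t)$ for all $t\ge 0$, with equality at $t=p$. By (1) with $y=\alpha(h-p)$,
$$R_s^*\le\frac{(w-1)^2}{\alpha}=\frac{hz}{(1+w)^2}.$$
By (4) and Lemma 2,
$$R_a^*\ge(s-1)^2\qquad\text{and}\qquad R_a^*\ge A(h/2)\ge\frac{hz}{4s^2}.$$
The second bound gives $r\le s^2$. The geometric mean of the two bounds gives $R_a^*\ge(1-1/s)\sqrt{hz}/2$. Hence
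$$r-\sqrt r\le r\Big(1-\frac1s\Big)\le\frac{2\sqrt{hz}}{(1+w)^2}=2\sqrt{h\,\frac{w-1}{(w+1)^3}}\le C,$$
because $(w-1)/(w+1)^3$ attains its maximum $1/27$ at $w=2$. It follows that $\sqrt r\le1+\sqrt C$, and so $r\le C+\sqrt C+1$.

*Part 2.* Let $y=\sqrt{3L}/2$ and $s=1+\sqrt y$. Take $v_h=L$, $\alpha=3/L$ and $\bar v=s^2-1=y+2\sqrt y$. At $L=7$ we have $3<\bar v<L$. This persists for larger $L$, since $\bar v$ increases and $\bar v/L$ decreases. Thus $v_l=(\bar v-3)/(1-\alpha)$ lies in $(0,L)$. Choose $\lambda\ge\mu L/3$, so that (b) gives (SC).

By (7), $R_s^*\ge L/3$. The first term in (8) is $(s-1)^2=y$. Since $s\ge2$, we have $\sqrt{s^2-3}\ge s-2$, and the second term is
$$\frac L3\Big(s-\sqrt{s^2-3}\Big)^2=\frac{3L}{\big(s+\sqrt{s^2-3}\big)^2}\le\frac{3L}{4(s-1)^2}=y .$$
So $R_a^*=y$, and the ratio is at least $L/(3y)=C$.

*Part 3.* Fix a price $p\le L$ and let $s=1+L^{1/4}$. We split the states into two groups.

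- **States with $1+\bar v_\omega\le s^2$.** We may assume that $\Pi_\omega(p)>0$ in one of them, since otherwise they yield no spot revenue. The cutoff $\tau_1=p/s^2$ is at most $p/(1+M_\omega(p))$ in that state, so it is feasible by Lemma 2. In every state of this group, (14) gives $u_\omega\le p$. The advance revenue there is at least $\tau_1\Pi_\omega(p)\ge S_\omega(p)/s^2$.

- **States with $1+\bar v_\omega>s^2$.** The cutoff $\tau_2=1-1/s$ gives $u_\omega\le s-1$. The advance revenue is at least $\tau_2(\bar v_\omega-s+1)\ge(s-1)^2=\sqrt L\ge S_\omega(p)/\sqrt L$.

Revenues are nonnegative in all states. Adding the two groups gives $R_s(p)\le(s^2+\sqrt L)R_a^*$, which is the stated bound. $\square$

**Remark:** The two possible mistakes have very different worst-case costs. Under the assumptions of this section, wrongly choosing spot selling loses at most a logarithmic factor in $L$. Wrongly choosing advance selling can lose a factor of order $\sqrt L$.

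## 4 Robustness Check

We return to independent valuations, fixed capacity and the original units, and examine the assumptions behind Proposition 1.

### 4.1 Other Queues and Waiting Costs

Let the sojourn time be any continuous nondecreasing function $W(q)$ on $[0,\mu)$ with $W(0)>0$ and $W(q)\to\infty$ as $q\to\mu$. This includes M/M/$n$ queues, and M/G/1 queues with finite service variance. Let waiting costs have a continuous distribution function $G$ with $G(0)=0$. Equations (2) and (3) become
$$q=\lambda E\,G\big((v-p)^+/W(q)\big),\qquad q=\lambda E\,G\big(\min\{T,v/W(q)\}\big),$$
and the advance revenue is $R_a(T)=\lambda G(T)\Pi(TW(q))$.

**Proposition 6.** *If valuations are independent and $G$ is convex on $[0,v_h/W(0)]$, then $R_s^*\ge R_a^*$.*

**Proof:** Take a cutoff $T$ with positive revenue and joining rate $q$, and let $u=TW(q)\in(0,v_h)$. The function $J(y)=G(y^+/W(q))$ is convex on $(-\infty,v_h]$, and
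$$q=\lambda EJ(\min\{u,v\}),\qquad R_a(T)=\lambda J(u)\Pi(u).$$
Let $j$ be a subgradient of $J$ at $u$. Then $j\ge J(u)/u>0$. Put $p_0=J(u)/j$. For all $p\ge p_0$ and $v\le v_h$,
$$J(u)(v-u)^+\le p_0J(v-p)+(p-p_0)J(\min\{u,v\}).\tag{15}$$
This is clear for $v\le u$. For $v>u$ it follows on multiplying $J(v-p)\ge J(u)+j(v-p-u)$ by $p_0$.

Let $d(p)=\lambda EJ(v-p)$, and take the smallest $p\ge p_0$ with $d(p)\le q$. Then either $p=p_0$ or $d(p)=q$. In both cases the expectation of (15) gives $R_a(T)\le p\,d(p)$.

It remains to show that the equilibrium spot rate $q_s$ at price $p$ is at least $d(p)$. If $q_s<d(p)\le q$, then $W(q_s)\le W(q)$. The spot equation then gives $q_s\ge d(p)$, a contradiction. $\square$

### 4.2 Without the Scarcity Condition

In the model of Section 2, the constant $1$ in condition (a) cannot be increased.

**Proposition 7.** *Fix $\lambda\ge\mu$ and $h>0$. With independent valuations, $R_s^*\ge R_a^*$ holds for every distribution on $(0,h]$ if and only if $\mu h\le1$.*

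**Proof:** If $\mu h\le1$, apply (a) and Proposition 1.

Let $\mu h>1$. Choose $v_l>0$ with $\mu(h-v_l)>1+\lambda v_l$. Let $v=h$ with probability $\alpha$ and $v=v_l$ otherwise. Since $R^*(\alpha h)/\alpha\to0$ as $\alpha\to0$, a small $\alpha>0$ gives
$$\mu(h-\bar v)>1+\lambda\bar v\qquad\text{and}\qquad R^*(\alpha h)/\alpha<R^*(\bar v).$$
By (7), $\max S=R^*(\bar v)$.

For $p\ge\bar v$ we have $\Pi(p)=\alpha(h-p)^+$, so $R_s(p)\le R^*(\alpha h)/\alpha<R^*(\bar v)$. For $0<p<\bar v$, the rate $\hat q$ in Lemma 1 satisfies
$$(\mu-\hat q)(h-p)\ge\frac{\mu(h-\bar v)}{1+\lambda\bar v}>1 .$$
So $\hat q$ does not solve (2), and $R_s(p)<S(p)\le R^*(\bar v)$. The maximum of $R_s$ is attained, and hence $R_s^*<R^*(\bar v)\le R_a^*$ by (4). $\square$

## 5 Conclusion

In the queue of Liu and Zhan, valuation uncertainty alone does not determine the better selling format. A common valuation favors advance selling. Under the scarcity condition, independent valuations with the same marginal distribution favor spot selling. In a large market, a fraction of order $1/\lambda$ of independent customers is enough to change the ranking. With fixed capacity and scarcity, the largest advantage of advance selling is logarithmic in $\lambda v_h$, while that of spot selling grows like its square root.

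The results have limits. Proposition 7 shows that the reversal can fail without scarcity. The threshold in Proposition 3 is asymptotic and concerns one model of partial dependence. Throughout, waiting costs are independent of valuations and the state is public at the time of service.

Two questions remain open. For general dependence, Proposition 5 places the worst-case value of $R_s^*/(R_a^*\sqrt L)$ asymptotically between $2/\sqrt{27}$ and $2$, and we have not determined it. We also do not know whether, for a fixed arrival rate, the ranking changes only once as $\varepsilon$ increases.
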